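\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\ES}{ES}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Homogeneity and scoring functions:\\ A short proof of the Nolde--Ziegel characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparative backtests rank risk forecasts by a scoring function, and the ranking should not depend on the monetary unit. Nolde and Ziegel characterized the positively homogeneous scoring functions for Value-at-Risk, for expectiles, and for the pair of Value-at-Risk and expected shortfall. We give shorter proofs of all three theorems under weaker smoothness assumptions. For the pair, which is the principal case, a single score difference and a passage to the limit determine the scoring function for every degree of homogeneity at once. Neither second derivatives nor Cauchy's functional equation are needed. The same argument classifies the homogeneous score differences of all degrees, and it corrects the original list in degree zero, where the value of one generating function at the origin is freer than stated.

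\medskip\noindent{\bf Keywords}: scoring functions, positive homogeneity, elicitability, Value-at-Risk, expected shortfall, expectiles
\end{abstract}

\section{Introduction}

Competing forecasts of a risk measure are commonly compared through their average scores under a strictly consistent scoring function. Large families of such functions are available for Value-at-Risk (VaR) \citep{Thomson1979,Saerens2000}, for expectiles \citep{Gneiting2011}, and for VaR jointly with expected shortfall (ES) \citep{FZ2016}. A backtest therefore starts with a choice. One natural requirement is that the score, or at least the difference of two scores, be positively homogeneous, so that a change of units leaves every comparison intact; see \citet{Patton2011} for the case of volatility forecasts.

\citet{NZ2017} determined the homogeneous members of the three families in their Theorems C.1--C.3. (Numbers and statements are taken from the arXiv version.) Theorem C.3, on the pair (VaR, ES), is the most substantial of the three, and it underlies the score they recommend for banking regulation. Its proof makes six separate substitutions into the homogeneity relations, twice derives a differential equation for the ES part of the score, and solves Cauchy's equation for the VaR part. Scores and score differences are handled separately. The case of degree zero is also treated by \citet{PZC2019}. Related results are due to \citet{FZ2019} for vectors of moments, and to \citet{FZ2021} for range Value-at-Risk, where the argument again runs through second derivatives.

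This paper replaces the proof of Theorem C.3 by one observation. Fix the ES forecast at $v$, and compare the VaR forecasts $u$ and $0$ on a day when neither is exceeded. In the notation of Section~\ref{sec:es}, the score difference is a constant multiple of
\[
G_1(u)-G_1(0)+u\,G_2(v).
\]
The function $G_2$ is positive and decreasing, so this expression has a limit as $v\to\infty$. Homogeneity passes to the limit, and this separates $G_1$ from $G_2$. Both functions, and the restriction of the degree to $b<1$, can then be read off.

The ingredients have appeared before in other roles. The function $u\mapsto G_1(u)+uG_2(v)$, and the freedom to shift a linear term between the two generating functions, are used by \citet{FZ2016} in their study of consistency; see also \citet[Section 3]{FZ2021}. What appears to be new is that this one function settles the question of homogeneity. For VaR and expectiles we use the familiar idea, in the spirit of \citet{Savage1971}, of recovering the generating function from the score of a perfect forecast.

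Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:var} and~\ref{sec:exp} treat VaR and expectiles. The main result is in Section~\ref{sec:es}, whose proof uses no earlier lemma or theorem. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} compares the results with the original ones.

\section{Characterization of homogeneous scoring functions}

\subsection{Preliminaries}\label{sec:prelim}

A scoring function $S(r,x)$ assigns a real penalty to a forecast $r$ when the loss $x\in\R$ is realized. It is \emph{consistent} for a risk measure, or a vector of risk measures, $\Theta$ relative to a class $\mathcal P$ of distributions if $\E S(\Theta(X),X)\le \E S(r,X)$ for all $r$ and all $X$ with law in $\mathcal P$. It is \emph{strictly consistent} if, moreover, equality forces $r=\Theta(X)$. The levels $\alpha,\tau,\nu\in(0,1)$ are fixed, and ``increasing'' is meant in the weak sense.

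\begin{definition}
Let $b\in\R$. A function $f$ on a cone is \emph{$b$-homogeneous} if $f(cz)=c^bf(z)$ for all $z$ and all $c>0$. It has \emph{$b$-homogeneous increments} if $(z,z')\mapsto f(z)-f(z')$ is $b$-homogeneous. A scoring function $S$ has \emph{$b$-homogeneous differences} if $(r,r',x)\mapsto S(r,x)-S(r',x)$ is $b$-homogeneous.
\end{definition}

For any real $b$, let $x_+^b$ denote $x^b$ if $x>0$ and $0$ otherwise, and put $x_-^b=(-x)_+^b$. By definition, a $b$-homogeneous function on $(0,\infty)$ equals $f(1)x^b$. A $b$-homogeneous function on $\R$ with $f(0)=0$ equals
\begin{equation}\label{eq:power}
f(x)=f(1)\,x_+^b+f(-1)\,x_-^b ,
\end{equation}
and $f(0)=0$ holds automatically when $b\ne0$. For $x>0$, set
\[
\ell_b(x)=x^b/b\quad(b\neq0),\qquad \ell_0(x)=\log x .
\]
The function $\ell_b$ has derivative $x^{b-1}$ and $b$-homogeneous increments.

The next lemma and its proof are classical in the theory of regular variation; see \citet[Appendix B.2]{dHF2006} and \citet{BO2015}. It is needed only for the logarithmic scores for VaR and expectiles.

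\begin{lemma}\label{lem}
If $f:(0,\infty)\to\R$ is strictly increasing and has $b$-homogeneous increments, then $f-k\ell_b$ is constant for some $k>0$.
\end{lemma}

\begin{proof}
The function $g=f-f(1)$ satisfies $g(cr)=g(c)+c^bg(r)$. If $b\ne0$, expanding $g(2r)$ in both orders gives $(2^b-1)g(r)=g(2)(r^b-1)$. If $b=0$, then $g(r^n)=ng(r)$ for all integers $n$. For $n\ge1$ and $m=\lfloor n\log r\rfloor$, monotonicity gives $m\,g(e)\le n\,g(r)\le(m+1)g(e)$. Dividing by $n$ and letting $n\to\infty$ yields $g(r)=g(e)\log r$. In both cases $k>0$, since $f$ and $\ell_b$ are strictly increasing.
\end{proof}

\subsection{Value-at-Risk}\label{sec:var}

Let the forecasts range over $A=\R$ or $A=(0,\infty)$. The scoring functions for $\VaR_\alpha$, the $\alpha$-quantile, are
\begin{equation}\label{eq:var}
S(r,x)=(1-\alpha-\ind\{x>r\})G(r)+\ind\{x>r\}G(x),\qquad r\in A,\ x\in\R,
\end{equation}
with $G:A\to\R$ strictly increasing. The value $G(x)$ enters only when $x>r$, and then $x\in A$.

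We call a scoring function on $(0,\infty)\times\R$ \emph{non-extendable} if no extension of it to $\R\times\R$, of whatever form, is consistent relative to a class containing the point masses. VaR and expectiles of the constant $-1$ equal $-1$, so such an extension would satisfy $S(r,-1)\ge S(-1,-1)$ for all $r$. Hence $S$ is non-extendable whenever $S(r,-1)\to-\infty$ as $r\downarrow0$.

\begin{theorem}[Value-at-Risk]\label{thm:var}
Let $S$ be given by \eqref{eq:var}.
\begin{enumerate}
\item For $A=\R$ and $b>0$, $S$ is $b$-homogeneous if and only if $G(x)=c_0x_+^b-c_0'x_-^b$ with $c_0,c_0'>0$.
\item For $A=(0,\infty)$ and $b<0$, $S$ is $b$-homogeneous if and only if $G(x)=-c_0x^b$ with $c_0>0$. These scores are non-extendable.
\item On neither domain is $S$ $0$-homogeneous.
\item For $A=(0,\infty)$, $S$ has $0$-homogeneous differences if and only if $G(x)=c_0+c_1\log x$ with $c_0\in\R$ and $c_1>0$.
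\end{enumerate}
\end{theorem}

\begin{proof}
If $G$ is $b$-homogeneous, so is $S$. The converse holds because $S(x,x)=(1-\alpha)G(x)$. Selecting the strictly increasing functions among the homogeneous ones gives the lists in parts 1 and 2, and leaves none for $b=0$.

For $r>0$ we have $S(r,-1)=(1-\alpha)G(r)$. In part 2 this tends to $-\infty$ as $r\downarrow0$. In part 4 it shows that $G$ has $0$-homogeneous increments, so Lemma~\ref{lem} gives the stated form. Conversely, for that form, $S(cr,cx)-S(r,x)=(1-\alpha)c_1\log c$, which cancels in score differences.
\end{proof}

\subsection{Expectiles}\label{sec:exp}

With $A$ as before, the scoring functions for the $\tau$-expectile are
\begin{equation}\label{eq:exp}
S(r,x)=\ind\{x>r\}(1-2\tau)\big(\phi(r)+\phi'(r)(x-r)-\phi(x)\big)-(1-\tau)\big(\phi(r)+\phi'(r)(x-r)\big),
\end{equation}
with $\phi:A\to\R$ differentiable and strictly convex.

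\begin{theorem}[Expectiles]\label{thm:exp}
Let $S$ be given by \eqref{eq:exp}.
\begin{enumerate}
\item For $A=\R$ and $b>1$, $S$ is $b$-homogeneous if and only if $\phi(x)=c_1x_+^b+c_1'x_-^b$ with $c_1,c_1'>0$.
\item For $A=(0,\infty)$ and $b<1$, $b\ne0$, $S$ is $b$-homogeneous if and only if $\phi(x)=c_1x^b/(b(b-1))$ with $c_1>0$. These scores are non-extendable.
\item On neither domain is $S$ $0$-homogeneous or $1$-homogeneous.
\item For $A=(0,\infty)$, $S$ has $0$-homogeneous differences if and only if $\phi(x)=c_0-c_1\log x+c_2x$ with $c_0,c_2\in\R$ and $c_1>0$.
\item For $A=(0,\infty)$, $S$ has $1$-homogeneous differences if and only if $\phi(x)=c_0+c_1x\log x+c_2x$ with $c_0,c_2\in\R$ and $c_1>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\phi$ is $b$-homogeneous, then $\phi'$ is $(b-1)$-homogeneous, so $S$ is $b$-homogeneous. The converse holds because $S(x,x)=-(1-\tau)\phi(x)$. A power $\kappa|x|^b$ is strictly convex on an open half-line exactly when $\kappa\,b(b-1)>0$, and for $b>1$ two such pieces join at $0$ with derivative $0$. This gives the lists in parts 1 and 2, and proves part 3. In part 2,
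\[
S(r,-1)=(1-\tau)\,c_1\,r^{b-1}\Big(\frac1{b-1}+\frac rb\Big)\to-\infty,\qquad r\downarrow0 .
\]

Now let $A=(0,\infty)$. For $x<0$ we have $S(r,x)-S(r,0)=-(1-\tau)\,x\,\phi'(r)$. Subtract the same identity for $r'$. If $S$ has $b$-homogeneous differences, it follows that $x\,(\phi'(r)-\phi'(r'))$ is $b$-homogeneous, that is, $\phi'$ has $(b-1)$-homogeneous increments. By Lemma~\ref{lem}, $\phi'-c_1\ell_{b-1}$ is constant for some $c_1>0$. For $b=0$ and $b=1$, integration gives the forms in parts 4 and 5.

Conversely, for these forms and each $c>0$, the function $\psi(x)=\phi(cx)-c^b\phi(x)$ is affine; extend it affinely to $\R$. By linearity and the chain rule, $S(cr,cx)-c^bS(r,x)$ is the right-hand side of \eqref{eq:exp} with $\psi$ in place of $\phi$. This equals $-(1-\tau)\psi(x)$, which cancels in score differences.
\end{proof}

\subsection{Value-at-Risk and expected shortfall}\label{sec:es}

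For forecasts $(r_1,r_2)\in\R\times(0,\infty)$ of $(\VaR_\nu,\ES_\nu)$, the scoring functions are
\begin{equation}\label{eq:es}
\begin{split}
S(r_1,r_2,x)={}&\ind\{x>r_1\}\big(G_1(x)-G_1(r_1)+G_2(r_2)(x-r_1)\big)\\
&+(1-\nu)\big(G_1(r_1)+G_2(r_2)(r_1-r_2)+\cG_2(r_2)\big).
\end{split}
\end{equation}
Here $G_1:\R\to\R$ is increasing, and $\cG_2:(0,\infty)\to\R$ is differentiable, strictly increasing and strictly concave. Its derivative $G_2$ is therefore positive and strictly decreasing. By \citet{FZ2016}, every such $S$ is strictly consistent relative to the distributions with finite mean, a unique $\nu$-quantile, positive $\ES_\nu$ and integrable $G_1(X)$. This fact motivates the class but plays no part in the proof.

\begin{theorem}[Value-at-Risk and expected shortfall]\label{thm:es}
Let $S$ be given by \eqref{eq:es}, and let $b\in\R$.
\begin{enumerate}
\item $S$ has $b$-homogeneous differences if and only if $b<1$ and
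\begin{equation}\label{eq:sol}
G_1(x)=d_0+d\,x_+^b-d'x_-^b,\qquad \cG_2(x)=c_0+k\,\ell_b(x),
\end{equation}
where $c_0,d_0\in\R$, $k>0$ and $d,d'\ge0$, with $d=d'=0$ if $b<0$.
\item $S$ itself is $b$-homogeneous if and only if, in addition, $b\ne0$ and $d_0=-c_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $K=G_1-G_1(0)$ and $a=\lim_{v\to\infty}G_2(v)\ge0$. Suppose that $S$ has $b$-homogeneous differences. The loss $-|u|$ exceeds neither $u$ nor $0$, so
\begin{equation}\label{eq:key}
H(u,v):=\frac{S(u,v,-|u|)-S(0,v,-|u|)}{1-\nu}=K(u)+u\,G_2(v),
\end{equation}
and $H(cu,cv)=c^bH(u,v)$ for $u\in\R$ and $v,c>0$. Letting $v\to\infty$ shows that $K(u)+au$ is $b$-homogeneous. Hence so is the remainder $u\,(G_2(v)-a)$. At $u=v=c$, these two facts read
\[
K(c)+ac=(K(1)+a)\,c^b,\qquad G_2(c)-a=k\,c^{b-1},\qquad\text{where } k=G_2(1)-a>0 .
\]
Let $c\to\infty$. The second identity forces $b<1$. Since $K(c)\ge0$, the first then gives $a\le(K(1)+a)\,c^{b-1}\to0$, so $a=0$. Thus $G_2=k\ell_b'$, and $K$ is $b$-homogeneous. By \eqref{eq:power}, this is \eqref{eq:sol} with $d=K(1)\ge0$ and $d'=-K(-1)\ge0$. If $b<0$, such a $K$ is increasing only when $d=d'=0$.

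Conversely, under \eqref{eq:sol} the function $K$ is $b$-homogeneous and $G_2$ is $(b-1)$-homogeneous. Inserting $G_1=d_0+K$ into \eqref{eq:es} writes $S$ as a sum of $b$-homogeneous terms and the single term
\[
(1-\nu)\big(d_0+c_0+k\,\ell_b(r_2)\big).
\]
This term has $b$-homogeneous increments, which completes part 1. It is itself $b$-homogeneous exactly when $b\ne0$ and $d_0+c_0=0$. As a $b$-homogeneous score has $b$-homogeneous differences, part 2 follows.
\end{proof}

Sorting Theorem~\ref{thm:es} by the value of $b$ gives the five parts of Theorem C.3 of \citet{NZ2017}, in their order. Here $c_1=k/|b|$ for $b\neq0$, and $c_1=k$ for $b=0$. Part 4 is slightly amended, for the reason given in Example~\ref{ex:zero}.

\begin{corollary}\label{cor}
Let $S$ be given by \eqref{eq:es}. Below, $c_0\in\R$, $c_1>0$ and $d,d'\ge0$.
\begin{enumerate}
\item For $0<b<1$, $S$ is $b$-homogeneous if and only if $G_1(x)=d\,x_+^b-d'x_-^b-c_0$ and $\cG_2(x)=c_1x^b+c_0$.
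\item For $b<0$, $S$ is $b$-homogeneous if and only if $G_1(x)=-c_0$ and $\cG_2(x)=-c_1x^b+c_0$.
\item For $b=0$ and for $b\ge1$, $S$ is not $b$-homogeneous.
\item $S$ has $0$-homogeneous differences if and only if $\cG_2(x)=c_1\log x+c_0$ and $G_1$ is constant on each of $(-\infty,0)$ and $(0,\infty)$, with $G_1(-1)\le G_1(0)\le G_1(1)$.
\item For $b\ge1$, $S$ does not have $b$-homogeneous differences.
\end{enumerate}
\end{corollary}

\subsection{Examples}\label{sec:ex}

\begin{example}
The choice $G_1=0$, $\cG_2=\log$ gives
\[
S(r_1,r_2,x)=\ind\{x>r_1\}\frac{x-r_1}{r_2}+(1-\nu)\Big(\frac{r_1}{r_2}-1+\log r_2\Big),
\]
the score recommended by \citet{NZ2017}. When $r_1>0$, the step functions $G_1$ in part 4 of Corollary~\ref{cor} add only a constant to $S$. On positive VaR forecasts, all scores in that part thus agree with this one up to a positive factor and an additive constant. This is the uniqueness statement of \citet[Proposition 1]{PZC2019}, in the opposite sign convention.
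\end{example}

\begin{example}\label{ex:zero}
Part 4 of Theorem C.3 lists only the step functions with $G_1(0)=G_1(1)$. However, $G_1(x)=\ind\{x>0\}$ and $\cG_2=\log$ satisfy all of its assumptions, and they give
\[
S(cr_1,cr_2,cx)=S(r_1,r_2,x)+(1-\nu)\log c .
\]
This score is not equivalent to any listed one. Indeed, by \eqref{eq:key}, the number $G_1(1)-G_1(0)=\lim_{v\to\infty}H(1,v)$ is determined by the score differences. It equals $1$ here and $0$ for the listed scores. Corollary~\ref{cor} shows that the value $G_1(0)$ is the only omission, so the original list is exact among right-continuous $G_1$.
\end{example}

\begin{example}\label{ex:gauge}
The pairs $(G_1,\cG_2)=(0,\sqrt x)$ and $(-x,\sqrt x+x)$ produce the same $\tfrac12$-homogeneous function in \eqref{eq:es}. In the second pair, $G_2$ is positive and strictly decreasing with limit $a=1$, and only the monotonicity of $G_1$ fails. So $a=0$ cannot be deduced from $G_2>0$ alone, which is the reason given in the original proof. The inequality $K(c)\ge0$ in the proof of Theorem~\ref{thm:es} supplies this step.
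\end{example}

\section{Discussion}\label{sec:disc}

Theorems~\ref{thm:var} and~\ref{thm:exp} and Corollary~\ref{cor} contain every assertion of Theorems C.1--C.3 of \citet{NZ2017}, subject to the correction in Example~\ref{ex:zero}. The statements are somewhat stronger than the originals. The functions $\phi$ and $\cG_2$ need only the one derivative that appears in the scores, rather than two. Non-extendability is shown for arbitrary extensions, and not only for those of the forms \eqref{eq:var} and \eqref{eq:exp}. For (VaR, ES), homogeneous score differences are also classified in the degrees $b<1$, $b\ne0$.

The main proof is short because the two reference forecasts, $r_1=0$ and $r_2=\infty$, are fixed by every change of units. Comparison with a fixed point turns a statement about increments into a statement about the function itself, and a homogeneous function of one variable is determined by its values at $0$ and $\pm1$. The original proof normalizes at the point $1$, which is moved by rescaling, and must then solve differential and functional equations. For VaR and expectiles with positive forecasts, the function $G$ or $\phi'$ may be infinite at both $0$ and $\infty$, as the logarithm is. This is why Lemma~\ref{lem} is used in those two cases and is not needed for the pair (VaR, ES).

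\end{document}
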